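# The Exponential Cost of First-In-First-Out Replay in Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) usually fits its reward to a replay buffer. Xu et al. (2024) justified this practice in their method OPT-AIL by identifying it with Follow-the-Regularized-Leader (FTRL). That identification requires a buffer that never discards data. We determine how much of the guarantee survives in a first-in-first-out (FIFO) buffer of $W$ episodes. For linear rewards, Euclidean regularization of strength $\beta$ and exact planning, the worst-case normalized imitation gap is
$$\Theta\Big(\min\Big\{1,\ \beta+\frac{1}{\beta\log W}\Big\}\Big).$$
The usual FTRL tuning therefore leaves a constant gap however large the buffer is. With the best tuning, a gap of $\varepsilon$ requires $W=\exp(\Theta(1/\varepsilon^2))$, whereas $W=O(1/\varepsilon^2)$ suffices if a random episode is evicted. The lower bound holds in a deterministic environment of logarithmic dimension. There the learner starts from the true reward and an optimal policy, solves both OPT-AIL objectives exactly, and drifts into a suboptimal cycle. The matching upper bound is dimension-free and allows stochastic transitions. We also show that FIFO replay can amplify a planning error $\delta$ into a gap of order $1/\sqrt{\log(1/\delta)}$, and that this rate is tight.

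## 1 Introduction

Imitation learning seeks a good policy from demonstrations when the reward is unavailable. Adversarial imitation learning (AIL) alternates between finding a reward that separates the expert from the learner and optimizing a policy for that reward [2, 3, 4]. Sample-efficient implementations train the reward on a replay buffer containing the trajectories of many earlier policies [5].

Xu et al. [1] gave this practice a theoretical basis. Their method, OPT-AIL, achieves a small imitation gap under general function approximation whenever its reward learner has small regret. They observed that regularized training on all past trajectories is FTRL, a standard no-regret method.

A replay buffer, however, has finite capacity and normally discards its oldest entry when full. In the experiments of [1], the capacity equals the length of the run. In a longer run, the reward learner is no longer FTRL.

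Online learning theory does not determine what happens then. FTRL on a sliding window has constant average regret against freely chosen losses [8]. In AIL, each loss comes from a policy that approximately maximizes the current reward, which is a strong restriction. We show that it restores a vanishing gap, but only at a rate logarithmic in the buffer size.

**Table 1.** Worst-case normalized gap with Euclidean regularization $\beta$, planning error $\delta$ and unlimited demonstrations. Here $K$ is the number of episodes and $L=\lceil\log_2\min\{W,1/\delta\}\rceil$. The last two rows are worst cases over $K\ge W$.

| Data in the reward update | Imitation gap | Capacity for gap $\varepsilon$ | Tolerated $\delta$ |
|---|---|---|---|
| All episodes (FTRL, as in [1]) | $O\big(\beta+\frac1{\beta K}+\delta\big)$ | $K$ | $\Omega(\varepsilon)$ |
| **FIFO (Theorems 1 and 2)** | $\Theta\big(\min\{1,\beta+\frac1{\beta L}\}\big)$ | $e^{\Theta(1/\varepsilon^2)}$ | $e^{-\Theta(1/\varepsilon^2)}$ |
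| Random eviction (Proposition 1) | $O\big(\beta+\frac1{\beta W}+\delta\big)$ | $O(1/\varepsilon^2)$ | $\Omega(\varepsilon)$ |

**Contribution.** We characterize FIFO replay up to absolute constants, jointly in the capacity, the regularization strength and the planning error.

First, we construct an instance on which eviction alone drives OPT-AIL away from an optimal policy (Theorem 1). The run has no sampling noise and no optimization error.

Second, we prove a matching upper bound for every strongly convex regularizer and every policy learner of the given accuracy (Theorem 2). In the resulting trade-off, $\log W$ takes the place that the number of episodes has for FTRL.

Finally, a short argument shows that random eviction restores the FTRL trade-off with the same objective and capacity (Proposition 1).

## 2 Related Works

**Adversarial Imitation Learning.** Li et al. [6] obtained second-order guarantees for a model-based method whose reward learner, as in [1], receives all past losses. Zhou et al. [11] studied fast rates under regularization. The lower bounds of [6, 10] concern the numbers of demonstrations and interactions.

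The closest work on finite buffers is by Chen et al. [7], who prove convergence when data from the $o(\sqrt K)$ most recent policies is reused. They take small incremental steps in both the reward and the policy, so the buffer stays nearly on-policy and the reward parameter retains older gradients. We study the regularized objective of [1], whose solution is determined by the current buffer.

**Learning in Games with Bounded Recall.** Zapechelnyuk [9] showed that better-reply dynamics with bounded recall can have large regret. Schneider and Vodrahalli [8] proved constant average regret for every mean-based algorithm run on a window. They also obtained regret of order $W^{-1/2}$ by averaging over restarts. Their adversary is not required to best respond. For Euclidean FTRL, our results give the exact rate under that requirement.

Cycling of FTRL iterates [12] and slow convergence of fictitious play [13] concern players with full memory, whose averages converge. In our example, the averaged policy stays suboptimal forever.

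**Techniques.** Prescribing a rotational cycle and building an instance around it is the approach of Goujaud et al. [14] to the heavy-ball method. Our cycle is a Weierstrass-type lacunary curve. The upper bound begins with a correlation inequality of the kind underlying Zames–Falb multipliers [15]. Proposition 1 uses the standard smoothness argument for conditional gradient methods and herding [16].

## 3 Preliminaries

**Markov Decision Process and Imitation Learning.** We consider an episodic Markov decision process (MDP) with horizon $H$, initial state $s_1$ and rewards in $[0,1]$. The value of a policy $\pi$ under the true reward is $V^\pi$. The optimal Q-function for a reward $r$ is $Q^{\star,r}$. The learner receives $N$ independent trajectories of an expert $\pi^{\mathrm E}$ and interacts for $K$ episodes without observing rewards.

**Reward Class.** Rewards are linear up to an offset that does not depend on the trajectory. All norms are Euclidean.

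**Assumption 1.** The reward class is $\{r_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact convex subset of the unit ball of $\mathbb R^d$. The true reward is $r_{\theta^\star}$ for some $\theta^\star\in\Theta$. There are a feature map $\phi$ with $\|\phi\|\le1$ and a function $b$ such that every trajectory $\tau$ satisfies
$$\sum_{h=1}^H r_{\theta,h}(s_h,a_h)=\frac H2\langle\theta,\phi(\tau)\rangle+b(\theta).$$

Let $\mu^\pi=\mathbb E_\pi[\phi(\tau)]$ and $\mu^{\mathrm E}=\mu^{\pi^{\mathrm E}}$. Let $\widehat\mu^{\mathrm E}$ be the mean feature of the demonstrations. The normalized imitation gap of an output $\bar\pi$ is
$$\mathrm{Gap}=\frac2H\,\mathbb E\big[V^{\pi^{\mathrm E}}-V^{\bar\pi}\big]=\mathbb E\langle\theta^\star,\mu^{\mathrm E}-\mu^{\bar\pi}\rangle\le2 .$$

**Assumption 2.** The regularizer $\psi:\Theta\to[0,1]$ is continuous and $1$-strongly convex.

**Policy Learner.** Given the reward $r^k=r_{\theta_k}$ and the past, a policy learner chooses $\pi^k$. Its planning error is
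$$e_k=\sup_\pi\langle\theta_k,\mu^\pi-\mu^{\pi^k}\rangle .$$
We call the learner *$\delta$-accurate* if $\mathbb E\big[\frac1K\sum_{k=0}^{K-1}e_k\big]\le\delta$.

OPT-AIL takes $\pi^k$ to be greedy for a minimizer of
$$\mathrm{BE}^k(Q)-\lambda\max_aQ_1(s_1,a)\tag{1}$$
over a class $\mathcal Q=\prod_h\mathcal Q_h$ of $[0,H]$-valued functions. Here
$$\mathrm{BE}^k(Q)=\sum_h\Big[\mathcal E_h(Q_h,Q_{h+1})-\inf_{Q'_h\in\mathcal Q_h}\mathcal E_h(Q_h',Q_{h+1})\Big]\ge0,$$
and $\mathcal E_h$ sums the squared temporal-difference residuals under $r^k$ over the observed transitions. Under the assumptions of [1], the proof of Lemma 3 there shows that this update, run on all data, is $\delta$-accurate with $\delta$ of order $K^{-1/2}$, up to logarithmic and problem-dependent factors.

## 4 Adversarial Imitation Learning with a Finite Replay Buffer

Algorithm 1 applies the reward objective of [1, Section 4.2] to a buffer with $W$ slots. Up to a rescaling of $\beta$, it is their FTRL update until the first eviction. Section 4.1 analyzes FIFO eviction, and Section 4.2 analyzes random eviction.

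> **Algorithm 1.** AIL with a finite replay buffer
>
> Start with an empty buffer $\mathcal B$ of $W$ slots. For $k=0,\dots,K-1$:
>
> 1. Set $x_k=\frac1W\sum_{\tau\in\mathcal B}\big(\widehat\mu^{\mathrm E}-\phi(\tau)\big)$.
> 2. Set $\theta_k=\arg\max_{\theta\in\Theta}\{\langle\theta,x_k\rangle-\beta\psi(\theta)\}$.
> 3. Obtain $\pi^k$ from the policy learner and roll out a trajectory $\tau^k$.
> 4. Write $\tau^k$ into slot $k\bmod W$ (*FIFO*), or into an independent uniformly random slot (*random eviction*).
>
> Output the uniform mixture $\bar\pi$ of $\pi^0,\dots,\pi^{K-1}$.

### 4.1 Theoretical Analysis of FIFO Replay

Throughout, $W\ge128$, $\delta\in[0,1/2]$ and
$$L=\big\lceil\log_2\min\{W,1/\delta\}\big\rceil,$$
with $1/0=\infty$. Constants are not optimized.

**Lower Bound.** Suppose that the learner's features circle around those of the expert, taking slightly more than $W$ episodes per turn. The buffer then contains the whole circle except for a short arc just ahead of the current policy. The reward points toward that arc. The learner thus keeps returning to behavior it has just forgotten, and the expert at the center is never a best response.

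On an ordinary circle, an exact planner would jump to the middle of the missing arc. We add $L$ harmonics that make such jumps unprofitable when the arc has length $O(1/L)$. We then let the orbit grow gradually from an empty buffer.

**Theorem 1.** *Fix $H\ge1$ and $\beta\in(0,1]$. Let $\psi=\frac12\|\cdot\|^2$ and $K_0=\lceil4W\max\{W,1/\beta\}\rceil$. There are a deterministic MDP, a deterministic optimal expert, a reward class satisfying Assumption 1 with $O(\log(W/\beta))$ parameters per step, and a policy learner such that the following hold for Algorithm 1 with FIFO and any $N\ge1$.*

*(a) The reward $r^0$ is the true reward, $\pi^0$ is optimal, and $e_k\le\delta$ for all $k$.*

*(b) For every $k\ge K_0$,*
$$V^{\pi^{\mathrm E}}-V^{\pi^k}\ge\frac H{80}\min\Big\{1,\frac1{200\beta L}\Big\}.$$
*Hence $\mathrm{Gap}\ge\frac1{80}\min\{1,\frac1{200\beta L}\}$ for every $K\ge2K_0$.*

*(c) If $\delta=0$, then $\pi^k$ is greedy for $Q^{\star,r^k}$, without ties for $k\ge1$. Moreover, $Q^{\star,r^k}$ is an exact minimizer of (1) for every $\lambda>0$ and every class $\mathcal Q$ that contains it.*

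The proof is in Appendix A.1. By (c), the run is a valid execution of the OPT-AIL policy update with zero optimization error. With the usual FTRL tuning $\beta=W^{-1/2}$ and $W\ge2^{25}$, every policy from episode $4W^2$ onward loses at least $H/80$.

The instance is easy by the measures of [1]. Its reward class is a product over steps, so the classes $\mathcal Q_h=\{Q_h^{\star,r_\theta}:\theta\in\Theta\}$ are realizable and Bellman complete. Their members are affine in a feature of dimension $O(\log(W/\beta))$. This is the linear case, in which the generalized eluder coefficient is small [17].

**Upper Bound.** No instance is worse by more than a constant factor.

**Theorem 2.** *Under Assumptions 1 and 2, let $\beta\in(0,1]$ and $K\ge W$. For any MDP, any expert and any $\delta$-accurate policy learner, Algorithm 1 with FIFO satisfies*
$$\mathrm{Gap}\le2\beta+\frac{C}{\beta L}+\frac3{\sqrt N},$$
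*where $C$ is an absolute constant.*

The proof is in Appendix A.2. It shows that a persistent gap needs a correlation between the reward and the policy at each of $\Omega(L)$ dyadic time scales. Bounded features limit the sum of these correlations.

Let $\mathfrak G(W,\beta,\delta)$ be the supremum of the gap under FIFO over all instances, all $K\ge W$ and all $\delta$-accurate learners. Here $\psi=\frac12\|\cdot\|^2$, and demonstrations are unlimited, meaning $\widehat\mu^{\mathrm E}=\mu^{\mathrm E}$.

**Corollary 1.** *For every $\beta>0$,*
$$\mathfrak G(W,\beta,\delta)=\Theta\Big(\min\Big\{1,\beta+\frac1{\beta L}\Big\}\Big),\qquad\text{and hence}\qquad\inf_{\beta>0}\mathfrak G(W,\beta,\delta)=\Theta\big(L^{-1/2}\big).$$

The proof is in Appendix A.3. For small $\varepsilon$, guaranteeing a gap of $\varepsilon$ at all run lengths thus requires both $W\ge e^{\Omega(1/\varepsilon^2)}$ and $\delta\le e^{-\Omega(1/\varepsilon^2)}$. In particular, the additive dependence on the policy error in [1] does not extend to FIFO buffers, however large they are.

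### 4.2 A Practical Remedy: Random Eviction

Changing only the eviction rule removes both exponential costs.

**Proposition 1.** *Under the conditions of Theorem 2, Algorithm 1 with random eviction satisfies*
$$\mathrm{Gap}\le2\beta+\frac2{\beta W}+\delta+\frac2{\sqrt N}.$$

The proof is in Appendix A.4. At $\beta=W^{-1/2}$, where FIFO has a constant gap, this bound is $4/\sqrt W+\delta+2/\sqrt N$. The capacity of the reward buffer then need not grow with the number of episodes that the policy learner spends exploring.

## 5 Conclusions

The FTRL explanation of off-policy reward learning extends to finite buffers with a cost that depends sharply on the eviction rule. After tuning, the worst-case gap is $\Theta(1/\sqrt{\log W})$ under FIFO and $O(1/\sqrt W)$ under random eviction.

The lower bound concerns the uniformly weighted buffer objective with Euclidean regularization. It does not apply to reward learners that keep a running sum of gradients or average over restarts [8]. It also exhibits one exact execution of OPT-AIL, and (1) may have other minimizers. Our analysis does not cover the neural rewards and gradient penalty used in the experiments of [1]. The rate in a fixed dimension as $W\to\infty$ remains open.

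## A Omitted Proofs

### A.1 Proof of Theorem 1

The construction uses a closed curve whose velocity is almost a best response to its own average over the last unit of time. The following lemma is proved in Appendix A.5.

**Lemma 1.** *Let $L\ge1$ and $M\ge200L$ be integers, and let $\gamma=2\pi/M$. There is a smooth curve $G:\mathbb R\to\mathbb R^{2L+2}$ of period $M$ with the following properties, where $X(t)=G(t)-G(t-1)$.*

*(i) $\|G'(t)\|=1$, $\|G(t)\|\le1/6$ and $\|X(t)\|\le1.05/M$.*

*(ii) The function $F(s)=\langle X(t),G'(t+s)\rangle$ does not depend on $t$ and is $\gamma$-Lipschitz. The number $\kappa=-F(0)$ lies in $[0.49/M,\ 1.05/M]$.*

*(iii) $F(s)\ge-\kappa-\epsilon_L$ for all $s\in\mathbb R$, where $\epsilon_L=\gamma^22^{-L-2}$.*

Apply the lemma with $M=\max\{200L,\lceil1/\beta\rceil\}$. Set $\nu=\min\{\beta,1/W\}$, so that $K_0=\lceil4W/\nu\rceil$. Since $M\ge\max\{200,1/\beta\}$ and $W\ge128$,
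$$\frac\gamma W\le\min\Big\{\frac{2\pi}{200W},\frac{2\pi\beta}{128}\Big\}\le\frac\nu{20}.\tag{2}$$

**Step 1: Growing the orbit from zero.** For $k\in\mathbb Z$, write $k_+=\max\{k,0\}$ and define
$$\alpha_k=\min\{1,k_+/K_0\},\qquad Y_k=\alpha_kG(k/W),\qquad p_k=W(Y_{k+1}-Y_k),\qquad y_k=Y_k-Y_{k-W}.$$
Since $Y_k=0$ for $k\le0$, we have $y_k=\frac1W\sum_{i=(k-W)_+}^{k-1}p_i$ for $k\ge0$.

Let $p_k^\circ$ be the mean of $G'$ over $[k/W,(k+1)/W]$. Then
$$p_k-\alpha_kp_k^\circ=W(\alpha_{k+1}-\alpha_k)G\big(\tfrac{k+1}W\big),\qquad y_k-\alpha_kX\big(\tfrac kW\big)=(\alpha_k-\alpha_{k-W})G\big(\tfrac kW-1\big).$$
Both vectors have norm at most $W/(6K_0)\le\nu/24$. Hence $\|p_k\|\le1.01$, $\|y_k\|\le1.1\beta$, and
$$\big|\langle y_k,p_m\rangle-\alpha_k\alpha_m\langle X(k/W),p_m^\circ\rangle\big|\le\frac\nu{24}\Big(1.01+\frac{1.05}{M}\Big)\le\frac\nu{20}.$$

The quantity $\langle X(k/W),p_m^\circ\rangle$ is the mean of $F$ over $[(m-k)/W,(m-k+1)/W]$. By Lemma 1, it is always at least $-\kappa-\epsilon_L$, and it is at most $-\kappa+\gamma/W$ when $m=k$. Define
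$$\ell_k(m)=\langle y_k,p_m\rangle+\tfrac\kappa2\alpha_m^2 .$$
Using $\frac12\alpha_m^2-\alpha_k\alpha_m\ge-\frac12\alpha_k^2$ and (2), we obtain
$$\ell_k(m)\ge-\tfrac\kappa2\alpha_k^2-\epsilon_L-\tfrac\nu{20},\qquad\ell_k(k)\le-\tfrac\kappa2\alpha_k^2+\tfrac\nu{10}.$$
Therefore, for all $k,m\ge0$,
$$\ell_k(k)\le\min\{0,\ell_k(m)\}+\tfrac{3\nu}{20}+\epsilon_L.\tag{3}$$

Let $n=K_0+MW$. For $k\ge0$, put $[k]=k$ if $k<K_0$, and $[k]=K_0+((k-K_0)\bmod MW)$ otherwise. Then $[k]\in\{0,\dots,n-1\}$. Periodicity of $G$ gives $p_k=p_{[k]}$, and clearly $\alpha_k=\alpha_{[k]}$.

**Step 2: Absorbing the discretization error.** We add coordinates that give index $[k]$ a small advantage in episode $k$.

Let $v_0=0$, and choose unit vectors $v_1,\dots,v_{n-1}$ in dimension $\lceil100\ln n\rceil$ with pairwise inner products in $[-1/5,1/5]$. Such vectors exist. For normalized random sign vectors, Hoeffding's inequality shows that each of the fewer than $n^2/2$ pairs fails with probability at most $2/n^2$.

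Let $\mathcal Z=\mathrm{conv}\{v_0,\dots,v_{n-1}\}$. Set $z_k=v_{[k]}$ for $k\ge0$ and $z_k=0$ for $k<0$. The increment $z_{k+1}-z_k$ depends only on $[k]$. For $k\ge1$ and $m\in\{0,\dots,n-1\}\setminus\{[k]\}$,
$$\langle z_k,z_{k+1}-z_k\rangle\le-\tfrac45,\qquad\langle z_k,z_{m+1}-z_m\rangle\ge-\tfrac25.\tag{4}$$

We also claim that
$$\mathrm{Proj}_{\mathcal Z}\big(\Lambda(z_k-z_{k-W})\big)=z_k\qquad\text{for all }k\ge0\text{ and }\Lambda\ge2.\tag{5}$$
This is immediate for $k=0$. For $k\ge1$, the vector $z=z_k$ has unit norm. Since $W$ is not a multiple of the period $MW$, the vector $z'=z_{k-W}$ is a different element of $\{v_0,\dots,v_{n-1}\}$. Every element $v\ne z$ of that set satisfies
$$\langle\Lambda(z-z')-z,\ v-z\rangle=(\Lambda-1)\langle z,v-z\rangle+\Lambda\langle z',z-v\rangle\le-\tfrac45(\Lambda-1)+\tfrac25\Lambda\le0 .$$
This is the optimality condition for the projection, so (5) holds.

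**Step 3: The instance.** The actions at $s_1$ are $\mathrm E,0,1,\dots,n-1$, and the expert chooses $\mathrm E$. Action $a$ leads to a state labeled $a$, which has a single action and is never left. Define
$$f(\mathrm E)=0,\qquad f(m)=-\Big(\frac{\kappa\alpha_m^2}{9\beta},\ \frac{p_m}3,\ \frac{z_{m+1}-z_m}3\Big),$$
$$\Theta_1=\{\tfrac12\}\times\{y\in\mathbb R^{2L+2}:\|y\|\le\tfrac12\}\times\frac\nu{6\beta}\mathcal Z .$$
The three blocks of $f(m)$ have norms at most $1.05/9$, $1.01/3$ and $2/3$, so $\|f(m)\|\le1$. The set $\Theta_1$ is compact, convex and contained in the unit ball. Its ambient dimension is $O(L+\log n)=O(\log(W/\beta))$.

For $\vartheta_1,\dots,\vartheta_H\in\Theta_1$, the reward at step $h$ of the trajectory with first action $a$ is
$$1+\tfrac12\Big(\langle\vartheta_h,f(a)\rangle-\max_{a'}\langle\vartheta_h,f(a')\rangle\Big)\in[0,1].\tag{6}$$
Assumption 1 holds with $\theta=(\vartheta_1,\dots,\vartheta_H)/\sqrt H$ and $\phi=(f(a),\dots,f(a))/\sqrt H$.

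The true parameter is $(\frac12,0,0)$ at every step. Thus the expert is optimal, $\widehat\mu^{\mathrm E}=\mu^{\mathrm E}=0$, and action $m$ has normalized gap $\kappa\alpha_m^2/(18\beta)$.

The reward objective is the average of $H$ identical objectives, one for each $\vartheta_h$. All steps therefore receive the same parameter $\vartheta^k$. It is the projection onto $\Theta_1$ of $-\frac1{\beta W}\sum f(a)$, where the sum runs over the first actions in the buffer.

**Step 4: The run.** Let the policy learner choose action $[k]$ in episode $k$. Then the vector to be projected in episode $k$ is
$$\Big(\ast,\ \frac{y_k}{3\beta},\ \frac{z_k-z_{k-W}}{3\beta W}\Big),$$
whose first coordinate is irrelevant. The projection acts blockwise. The second block has norm at most $1.1/3<1/2$ and is unchanged. For the third block, apply (5) with $\Lambda=2/(\nu W)\ge2$. This gives
$$\vartheta^k=\Big(\frac12,\frac{y_k}{3\beta},\frac{\nu z_k}{6\beta}\Big),\qquad\langle\vartheta^k,f(m)\rangle=-\frac1{9\beta}\Big(\ell_k(m)+\frac\nu2\langle z_k,z_{m+1}-z_m\rangle\Big).$$

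At $k=0$, this is the true parameter, and action $0$ is optimal because $\alpha_0=0$. For $k\ge1$, (3) and (4) show that every action $a\ne[k]$, including $a=\mathrm E$, satisfies
$$\langle\vartheta^k,f(a)-f([k])\rangle\le\frac1{9\beta}\Big(\frac{3\nu}{20}+\epsilon_L-\frac\nu5\Big)=\frac1{9\beta}\Big(\epsilon_L-\frac\nu{20}\Big).\tag{7}$$

If $2^L\ge W$, then (2) gives $\epsilon_L\le\frac\gamma4\cdot\frac\gamma W<\frac\nu{20}$. In this case $[k]$ is the unique optimal action. Otherwise $2^{-L}\le\delta$, and (7) together with $\beta M\ge1$ gives
$$e_k\le\frac{\epsilon_L}{9\beta}=\frac{\pi^22^{-L}}{9\beta M^2}\le\delta .$$
This proves (a).

By the definition of $M$, we have $\beta M\le1.005\max\{1,200\beta L\}$. For $k\ge K_0$, the normalized gap of $\pi^k$ is therefore
$$\frac\kappa{18\beta}\ge\frac{0.49}{18\beta M}\ge\frac1{40}\min\Big\{1,\frac1{200\beta L}\Big\}.$$
Multiplying by $H/2$ gives the first claim of (b). The second follows because all earlier policies have nonnegative gap.

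For (c), $\delta=0$ implies $2^L\ge W$, so the statement about greedy policies follows from (7). Transitions are deterministic, so all temporal-difference residuals of $Q^{\star,r^k}$ vanish and $\mathrm{BE}^k(Q^{\star,r^k})=0$. All steps use the same parameter, so (6) gives $\max_aQ_1^{\star,r^k}(s_1,a)=H$. Hence (1) equals $-\lambda H$ at $Q^{\star,r^k}$, which is its smallest possible value. ∎

### A.2 Proof of Theorem 2

Define $\Phi(x)=\max_{\theta\in\Theta}\{\langle\theta,x\rangle-\beta\psi(\theta)\}$. By strong convexity, $\Phi$ is differentiable, $\nabla\Phi(x)$ is the maximizer, and $\nabla\Phi$ is $(1/\beta)$-Lipschitz. Moreover,
$$\Phi(x)\ge\langle\theta,x\rangle-\beta\psi(\theta)+\tfrac\beta2\|\theta-\nabla\Phi(x)\|^2\qquad\text{for all }\theta\in\Theta.\tag{8}$$
Since $0\le\psi\le1$, we have $\Phi(0)\le0$ and
$$\langle\theta^\star,x\rangle\le\Phi(x)+\beta\le\langle\nabla\Phi(x),x\rangle+\beta.\tag{9}$$

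For $\theta\in\Theta$ and a policy's mean feature $\mu$, let $\mathrm{err}(\theta,\mu)=\sup_\pi\langle\theta,\mu^\pi-\mu\rangle$. This lies in $[0,2]$ and is $2$-Lipschitz in $\theta$. Let $\Delta=\|\widehat\mu^{\mathrm E}-\mu^{\mathrm E}\|$. Then $\mathbb E\Delta\le N^{-1/2}$, and
$$\langle\theta,\widehat\mu^{\mathrm E}-\mu\rangle\le\mathrm{err}(\theta,\mu)+\Delta.\tag{10}$$

The main ingredient is a deterministic lemma, proved in Appendix A.6. We write $\mathrm{Av}$ for the average in $t$ over one period.

**Lemma 2.** *Let $\mu:\mathbb R\to\{\mu^\pi\}_\pi$ be periodic and piecewise constant. Define*
$$g(t)=\widehat\mu^{\mathrm E}-\mu(t),\qquad x(t)=\int_{t-1}^tg,\qquad\theta(t)=\nabla\Phi(x(t)),\qquad\bar e=\mathrm{Av}\ \mathrm{err}(\theta(t),\mu(t)).$$
*Then, for every integer $J\ge1$,*
$$\mathrm{Av}\,\langle\theta(t),x(t)-g(t)\rangle\le\frac{4608}{\beta J}+8\cdot2^J\bar e .$$

**Step 1: Passing to continuous time.** Let $T=K/W\ge1$. For $t\in[0,T)$, set $\mu(t)=\mu^{\pi^{\lfloor Wt\rfloor}}$ and $g(t)=\widehat\mu^{\mathrm E}-\mu(t)$. Set $g(t)=0$ for $t<0$. Define $x(t)$ and $\theta(t)$ on $[0,T]$ by the formulas of Lemma 2, and put
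$$\bar e_0=\frac1T\int_0^T\mathrm{err}(\theta(t),\mu(t))\,dt,\qquad\bar g=\frac1T\int_0^Tg .$$
Then $\mathrm{Gap}\le\mathbb E\langle\theta^\star,\bar g\rangle+\mathbb E\Delta$.

We have
$$x_k-x(k/W)=\frac1W\sum_{i=(k-W)_+}^{k-1}\big(\mu^{\pi^i}-\phi(\tau^i)\big).$$
The summands are martingale differences with second moments at most $1$, so this vector has expected norm at most $W^{-1/2}$. Also, $x(\cdot)$ is $2$-Lipschitz. Hence $\mathbb E\|\theta(t)-\theta_{\lfloor Wt\rfloor}\|\le3/(\beta\sqrt W)$.

Let $\zeta=\max\{\delta,1/W\}$, so that $L=\lceil\log_2(1/\zeta)\rceil$. We obtain
$$\mathbb E\bar e_0\le\delta+\frac6{\beta\sqrt W}\le\frac{7\sqrt\zeta}\beta.\tag{11}$$

**Step 2: Short runs, $T<\zeta^{-1/4}$.** For almost every $t\in[0,T]$,
$$\frac d{dt}\Phi(x(t))=\langle\theta(t),g(t)-g(t-1)\rangle\le\mathrm{err}(\theta(t),\mu(t))+\Delta\,\mathbf 1\{t<1\}.$$
For $t<1$ this is (10). For $t\ge1$ it holds because $g(t)-g(t-1)=\mu(t-1)-\mu(t)$.

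Integrating and using (9) gives $\langle\theta^\star,x(t)\rangle\le\beta+\Delta+T\bar e_0$ on $[0,T]$. Now $T\bar g=\sum_{i=0}^{\lceil T\rceil-1}x(T-i)$ and $\lceil T\rceil\le2T$. By (11),
$$\mathbb E\langle\theta^\star,\bar g\rangle\le2\beta+2\,\mathbb E\Delta+\frac{14\zeta^{1/4}}\beta .$$

**Step 3: Long runs, $T\ge\zeta^{-1/4}$.** Extend $\mu$ with period $T$, and redefine $g,x,\theta$ as in Lemma 2. On $[0,T)$, this changes $\theta(t)$ only for $t<1$. Thus $\bar e\le\bar e_0+2/T$, and (11) gives $\mathbb E\bar e\le9\zeta^{1/4}/\beta$.

Since $\mathrm{Av}\,x=\bar g$, inequalities (9) and (10) and Lemma 2 give
$$\langle\theta^\star,\bar g\rangle\le\beta+\mathrm{Av}\langle\theta,x-g\rangle+\mathrm{Av}\langle\theta,g\rangle\le\beta+\Delta+\frac{4608}{\beta J}+9\cdot2^J\bar e .$$
Take $J=\lceil L/8\rceil$. Then $2^J\le3\zeta^{-1/8}$, so the last term has expectation at most $243\zeta^{1/8}/\beta$.

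Finally, $\zeta^{1/4}\le\zeta^{1/8}=O(1/L)$. In both cases we conclude that
$$\mathrm{Gap}\le2\beta+\frac C{\beta L}+3\,\mathbb E\Delta.\tag{12}$$
The theorem follows from $\mathbb E\Delta\le N^{-1/2}$. ∎

### A.3 Proof of Corollary 1

The upper bound follows from (12) with $\Delta=0$, and from $\mathrm{Gap}\le2$. Given Theorem 1, it remains to exhibit a gap of order $\min\{1,\beta\}$.

Let $\eta=\min\{1,\beta\}/5$. Use the MDP structure and rewards (6) of Appendix A.1 with two actions and
$$f(\mathrm E)=0,\qquad f(0)=(\eta/2,-\eta),\qquad\Theta_1=\{\tfrac12\}\times[-\tfrac12,\tfrac12].$$
Let the true parameter be $(\frac12,\frac12)$.

Whatever the buffer contains, the second coordinate of $\vartheta^k$ is at most $\eta/\beta\le1/5$. Hence $\langle\vartheta^k,f(0)\rangle\ge\eta/4-\eta/5>0$, and an exact planner always chooses action $0$. Its normalized gap is $\eta/4=\min\{1,\beta\}/20$.

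The second claim follows because $\beta+1/(\beta L)$ has minimum $2L^{-1/2}$. ∎

### A.4 Proof of Proposition 1

Regard each slot as storing $\widehat\mu^{\mathrm E}-\phi(\tau)$, or $0$ when it is empty. Let $g_k=\widehat\mu^{\mathrm E}-\mu^{\pi^k}$. The vector $W(x_{k+1}-x_k)$ is the new entry minus the overwritten entry. Its norm is at most $2$. Its conditional mean, given the history up to the choice of $\pi^k$, is $g_k-x_k$.

Let $\Psi(x)=\Phi(x)-\langle\theta^\star,x\rangle$. This function is $(1/\beta)$-smooth, with $\Psi(0)\le0$ and $\Psi\ge-\beta$ by (9). Smoothness, followed by (9) and (10), gives
$$\begin{aligned}W\,\mathbb E[\Psi(x_{k+1})-\Psi(x_k)]&\le\mathbb E\langle\theta_k-\theta^\star,g_k-x_k\rangle+\frac2{\beta W}\\&\le\mathbb E\big[e_k+\Delta-\langle\theta^\star,g_k\rangle\big]+\beta+\frac2{\beta W}.\end{aligned}$$
Averaging over $k=0,\dots,K-1$ yields
$$\frac1K\sum_k\mathbb E\langle\theta^\star,g_k\rangle\le\delta+\mathbb E\Delta+\beta+\frac2{\beta W}+\frac{W\beta}K .$$
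The gap exceeds the left side by at most $\mathbb E\Delta\le N^{-1/2}$. Using $K\ge W$ completes the proof. ∎

### A.5 Proof of Lemma 1

Identify $\mathbb R^{2L+2}$ with $\mathbb C^{L+1}$ under the inner product $\mathrm{Re}\sum_j\bar z_jz'_j$. Let $w_0=1/2$ and $w_1=\dots=w_L=1/(2L)$, so that $\sum_jw_j=1$. Define
$$\omega_j=2\pi2^j-\gamma,\qquad G_j(t)=\frac{\sqrt{w_j}}{\omega_j}e^{\mathrm i\omega_jt},\qquad j=0,\dots,L .$$
Since $\omega_jM\in2\pi\mathbb Z$, the curve has period $M$.

**Proof of (i).** We have $\|G'\|^2=\sum_jw_j=1$ and $\|G\|\le1/\omega_0\le1/6$. Since $e^{-\mathrm i\omega_j}=e^{\mathrm i\gamma}$ for every $j$,
$$X(t)=(1-e^{\mathrm i\gamma})G(t)=-2\mathrm i\sin(\gamma/2)e^{\mathrm i\gamma/2}G(t).$$
Thus $\|X\|\le\gamma/6\le1.05/M$.

**Proof of (ii).** Substituting $G_j'(t+s)=\mathrm i\omega_je^{\mathrm i\omega_js}G_j(t)$ gives
$$F(s)=-2\sin(\gamma/2)\sum_{j=0}^L\frac{w_j}{\omega_j}\cos(\omega_js-\gamma/2).$$
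This does not depend on $t$, and $|F'|\le\gamma$. Moreover $\kappa=\sin\gamma\sum_jw_j/\omega_j$. The sum lies in $[1/(4\pi),1/6]$, and $\gamma\le\pi/100$ gives $0.99\gamma\le\sin\gamma\le\gamma$. The bounds on $\kappa$ follow.

**Proof of (iii).** Let $\xi_j=\omega_js-\gamma/2$ and $D_j=\cos(\gamma/2)-\cos\xi_j$. Then
$$F(s)+\kappa=2\sin(\gamma/2)\sum_{j=0}^L\frac{w_j}{\omega_j}D_j .$$
Write $s=m+u$ with $m\in\mathbb Z$ and $|u|\le1/2$. Modulo $2\pi$, we have $\xi_j=\omega_ju-\gamma(m+\frac12)$.

Because $2\pi=M\gamma$, the number $\gamma(m+\frac12)$ is at distance at least $\gamma/2$ from $2\pi\mathbb Z$. So $\xi_j$ is at distance at least $\gamma/2-\omega_j|u|$ from $2\pi\mathbb Z$. The cosine is decreasing on $[0,\pi]$ and $(\gamma/2)$-Lipschitz on $[0,\gamma/2]$. Hence $D_j\ge-\frac\gamma2\omega_j|u|$, and every index set $S$ satisfies
$$\sum_{j\in S}\frac{w_j}{\omega_j}D_j\ge-\frac\gamma2|u|.\tag{13}$$

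If $|u|\le2^{-L-1}$, then (13) gives $F(s)+\kappa\ge-\gamma^22^{-L-2}$, as required.

Otherwise, there is $j\in\{0,\dots,L-1\}$ with $2^j|u|\in(\frac14,\frac12]$. Modulo $2\pi$, we have $\xi_{j+1}-\xi_j=2\pi2^ju$, which is at distance more than $\pi/2$ from $2\pi\mathbb Z$. So for some $l\in\{j,j+1\}$, the phase $\xi_l$ is at distance at least $\pi/4$ from $2\pi\mathbb Z$. For this index,
$$D_l\ge\cos(\pi/200)-\cos(\pi/4)\ge\tfrac14,\qquad w_l\ge\frac1{2L},\qquad\omega_l\le4\pi2^j\le\frac{2\pi}{|u|}.$$
Applying (13) to the remaining indices and using $\gamma/2\le\pi/(200L)$ gives
$$\sum_{j=0}^L\frac{w_j}{\omega_j}D_j\ge\frac{|u|}{16\pi L}-\frac{\pi|u|}{200L}\ge0,$$
because $16\pi^2<200$. Thus $F(s)+\kappa\ge0$ in this case. ∎

### A.6 Proof of Lemma 2

For $s\in\mathbb R$, define
$$c(s)=\mathrm{Av}\langle\theta(t),g(t-s)-g(t)\rangle=\mathrm{Av}\langle\theta(t+s)-\theta(t),g(t)\rangle .$$
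Since $g(t-s)-g(t)=\mu(t)-\mu(t-s)$ and $\mu(t-s)$ is the mean feature of a policy, we have $c(s)\ge-\bar e$ for every $s$. Therefore
$$q(s):=c(s)+c(-s)+2\bar e\ \ge\ c(s)+\bar e\ \ge\ 0 .$$
For $j\ge0$, put
$$I_j=4^j\int_0^{2^{-j}}q(s)\,ds,\qquad A_j=\sum_{l=0}^jI_l .$$
The sequence $A_j$ is nondecreasing, and $\mathrm{Av}\langle\theta,x-g\rangle=\int_0^1c\le A_0$. It suffices to bound $A_0$.

The function $\theta$ is periodic and Lipschitz. Write its Fourier series as $\theta(t)=\sum_\omega\widehat\theta_\omega e^{\mathrm i\omega t}$, and let
$$B_j^2=\sum_\omega\min\{\omega^2,4^j\}\,\|\widehat\theta_\omega\|^2 .$$

Let $\chi(u)=2(1-\frac{\sin u}u)$, with $\chi(0)=0$. This is the mean of $2(1-\cos us)$ over $s\in[0,1]$. It satisfies
$$\tfrac14\min\{u^2,1\}\le\chi(u)\le3\min\{u^2,1\}.\tag{14}$$
For $|u|\le1$, this follows from $u^2/6-u^4/120\le1-\frac{\sin u}u\le u^2/6$. For $|u|\ge1$, it follows from $-1/\pi\le\frac{\sin u}u\le\sin1$.

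**Step 1: Movement of the reward requires correlation at the same scale.** Let $s\ge0$. Apply (8) with $x=x(t)$ and $\theta=\theta(t+s)$, and average over $t$. The terms involving $\psi$ cancel by periodicity, leaving
$$\begin{aligned}\frac\beta2\,\mathrm{Av}\|\theta(t+s)-\theta(t)\|^2&\le\mathrm{Av}\langle\theta(t)-\theta(t+s),x(t)\rangle\\&=\int_0^1c-\int_s^{1+s}c=\int_0^s\big(c(u)-c(1+u)\big)\,du\le\int_0^sq .\end{aligned}$$
For $s\le2^{-j}$, the right side is at most $4^{-j}I_j$. Average over $s\in[0,2^{-j}]$. By Parseval's identity and (14),
$$\tfrac14\,4^{-j}B_j^2\le\sum_\omega\chi(2^{-j}\omega)\|\widehat\theta_\omega\|^2\le\frac2\beta\,4^{-j}I_j .$$
Hence
$$B_j^2\le8I_j/\beta.\tag{15}$$

**Step 2: Bounding the total correlation over scales.** The function $2\theta(t)-\theta(t+s)-\theta(t-s)$ has mean zero, and $g=\widehat\mu^{\mathrm E}-\mu$. Thus
$$c(s)+c(-s)=\mathrm{Av}\big\langle2\theta(t)-\theta(t+s)-\theta(t-s),\ \mu(t)\big\rangle .$$
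Integrating in $s$ and summing over scales gives
$$A_j=\mathrm{Av}\Big\langle\sum_\omega m_j(\omega)\widehat\theta_\omega e^{\mathrm i\omega t},\ \mu(t)\Big\rangle+2\bar e\sum_{l=0}^j2^l,\qquad m_j(\omega)=\sum_{l=0}^j2^l\chi(2^{-l}\omega).$$

By (14), $0\le m_j(\omega)\le3\sum_{l\le j}\min\{2^{-l}\omega^2,2^l\}$. The last sum is at most $2^{j+1}$. Splitting it at $2^l=|\omega|$ into two geometric series shows that it is also at most $4|\omega|$. So $m_j(\omega)\le12\min\{|\omega|,2^j\}$.

The Cauchy–Schwarz inequality, Parseval's identity and $\|\mu(t)\|\le1$ now give
$$A_j\le12B_j+4\cdot2^j\bar e.\tag{16}$$

**Step 3: Solving the recursion.** If $A_0\le8\cdot2^J\bar e$, the lemma holds. Otherwise $A_0>0$, and $4\cdot2^j\bar e\le A_j/2$ for $1\le j\le J$. Then (16) gives $A_j\le24B_j$, and (15) gives
$$A_j^2\le\frac{4608}\beta\,(A_j-A_{j-1}).$$
Consequently,
$$\frac1{A_{j-1}}-\frac1{A_j}\ge\frac{A_j-A_{j-1}}{A_j^2}\ge\frac\beta{4608}.$$
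Summing over $j=1,\dots,J$ yields $A_0\le4608/(\beta J)$. ∎
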